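\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\adeg}{\widetilde{\deg}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\AGM}{AGM}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prob}[thm]{Problem}
\numberwithin{equation}{section}

\title{Approximate weight and the classical query complexity\\ of functions of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
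\maketitle

\begin{abstract}
Let $A$ be an $s$-sparse Hermitian matrix with $\|A\|\le1$ and absolute row sums at most $\Lambda$, and let $f:[-1,1]\to[-1,1]$ be continuous. Montanaro and Shao showed that the approximate degree of $f$ governs the quantum query complexity of functions of sparse matrices. They also gave a classical random-walk algorithm, whose cost is quadratic in the $l_1$ norm of the coefficients of $g(\Lambda z)$ for a polynomial $g$ approximating $f$. We ask whether the least such norm, the approximate weight $W$ of $f$, measures the difficulty of the problem itself.

We prove that it does. For every $f$ and every $\Lambda\ge1$, the classical query complexity of estimating $\langle\x|f(A)|\y\rangle$, with sample-and-query access to the unit vectors $\x,\y$, is linear in $W$. This holds up to a shift $O(\eta)$ in the precision and factors polynomial in $s$, $\Lambda$, $1/\eta$ and the $\eta$-approximate degree. The lower bound needs sparsity polynomial in the last three parameters, and for $\Lambda=1$ it holds for symmetric stochastic matrices. As an application, for constant $\Lambda$, constant precision and sufficiently large polynomial sparsity, simulating time evolution in this sense takes $\exp((a+o(1))t)$ classical queries, where $a=\pi/(4\AGM(1,\Lambda^{-2}))$. For single entries of $6$-sparse symmetric stochastic matrices we prove the weaker lower bound $W^{\Omega(1)}$, up to polynomial factors and a constant factor in the precision. The main tools are Gaussian fields on trees, a multilevel random-walk estimator, and the conformal map from a disc to an ellipse.
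\end{abstract}

\section{Introduction}

Applying a function to a sparse matrix is a basic task for quantum computers. Montanaro and Shao \cite{MS} studied it for an arbitrary continuous function $f$. They proved that the quantum query complexity is polynomially related to the approximate degree of $f$, and that the classical query complexity is exponential in it.

Their classical lower bound uses matrices whose absolute row sums are allowed to exceed the bound on the operator norm by a sizeable factor. Many matrices of interest, such as transition matrices of symmetric Markov chains, have row sums at most $1$. For these the degree no longer predicts the classical cost. The power $z^k$ has approximate degree $\Theta(\sqrt k)$, yet running the chain estimates it. Time evolution, on the other hand, remains BQP-hard \cite{CWSBA}.

A candidate for the right measure appears in \cite[Propositions 5.5 and 5.6]{MS}, as the cost of a random-walk algorithm. It is the $l_1$ norm of the coefficients of an approximating polynomial, and it is used there only for upper bounds. In this paper we show that every classical algorithm must pay this norm. We also remove the square from the known upper bound, so that the two bounds meet.

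We start with the definitions. Write $\|A\|_1=\max_u\sum_v|A_{uv}|$, and write $\|f\|_\infty$ for the supremum norm on $[-1,1]$. The approximate degree $\adeg_\eps(f)$ is the least degree of a polynomial $g$ with $\|f-g\|_\infty\le\eps$. For $g(z)=\sum_kg_kz^k$ put $\|g\|_\Lambda=\sum_k|g_k|\Lambda^k$.

\begin{defn}[Approximate weight]
For $f:[-1,1]\to[-1,1]$ and $\Lambda\ge1$, let
\[
W_\eps(f,\Lambda)=\inf\{\|g\|_\Lambda:\ g\text{ is a real polynomial and }\|f-g\|_\infty\le\eps\}.
\]
The degree of $g$ is not restricted.
\end{defn}

\begin{defn}[Oracles]
A query to an $s$-sparse matrix returns a chosen entry, or the position of the $j$-th nonzero entry of a chosen row. A query to a unit vector $\x$ returns a chosen entry $\x_u$, or an index $u$ drawn with probability $|\x_u|^2$.
\end{defn}

The matrix oracles are those of \cite{MS}. The vector oracles are the usual classical counterpart of state preparation \cite{Tang,GL}.

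\begin{prob}\label{prob}
Let $f:[-1,1]\to[-1,1]$ be continuous. Given oracles for an $s$-sparse Hermitian matrix $A$ with $\|A\|\le1$ and $\|A\|_1\le\Lambda$, and for unit vectors $\x,\y$, compute $\langle\x|f(A)|\y\rangle\pm\eps$ with probability at least $2/3$.
\end{prob}

Let $R_\eps(f,\Lambda,s)$ be the classical randomised query complexity of this problem, in the worst case over the dimension. Entries of $f(A)$ are the case where $\x,\y$ are basis vectors. A quantum computer that can prepare $\x$ and $\y$ solves the problem with $O(sd^2/\eps^2)$ queries, where $d$ is the approximate degree at precision $\Theta(\eps)$ \cite[Proposition 4.7]{MS}.

In the next two theorems $f:[-1,1]\to[-1,1]$ is continuous, $\Lambda\ge1$, $0<\eps<1$ and $0<\eta\le\eps/10$. We put
\[
d=\max\{1,\adeg_\eta(f)\}.
\]
The constants and the polynomials denoted by $\poly$ are absolute.

\begin{thm}[Lower bound for classical algorithms]\label{thm:lower}
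There are a constant $c>0$ and a sparsity $s=\poly(\Lambda d/\eta)$ such that
\[
R_\eps(f,\Lambda,s)\ \ge\ \frac{c\,\eta^5}{d^4}\,W_{\eps+18\eta}(f,\Lambda)-1 .
\]
The hard instances are real, have $\x=\y$, and have dimension $2^{\poly(\Lambda d/\eta)}$. If $\Lambda=1$, the matrix can be taken symmetric and stochastic.
\end{thm}

\begin{thm}[Upper bound for classical algorithms]\label{thm:upper}
For every $s$,
\[
R_\eps(f,\Lambda,s)\ \le\ \big(1+W_{\eps-6\eta}(f,\Lambda)\big)\cdot\poly(s\Lambda d/\eta).
\]
\end{thm}

The weight can be exponential in $d$, while the other factors are polynomial in it. Both bounds use the precision $\eps\pm O(\eta)$, where $\eta$ may be much smaller than $\eps$. This matters because changing $\eps$ by a constant factor can change $\log W_\eps$ by a constant factor.

For single entries and constant sparsity we do not determine the exponent. We show that for stochastic matrices a fixed power of the weight is still necessary.

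\begin{thm}[Entries of functions of stochastic matrices]\label{thm:entry}
There is a constant $c>0$ with the following property. Let $f:[-1,1]\to[-1,1]$ be continuous, let $0<\eps<1/3$, and let $d=\max\{1,\adeg_{\eps/5}(f)\}$. Computing $\langle i|f(P)|j\rangle\pm\eps/8$ for $6$-sparse symmetric stochastic matrices $P$ takes at least $W_{3\eps}(f,1)^c/\poly(d/\eps)-1$ classical queries.
\end{thm}

\subsection{Main results on approximate weights}

To apply these theorems one needs to compute $W_\eps$. After a change of variable, its logarithm is a bandwidth.

Let $\sn$ be the Jacobi elliptic sine of modulus $\Lambda^{-2}$. For $\Lambda=1$ this is $\tanh$. Let $\mathcal B_\sigma$ be the set of entire functions of exponential type at most $\sigma$ that are real and bounded on $\R$. Define
\[
\sigma_\eps(f,\Lambda)=\inf\Big\{\sigma:\ \sup_{u\in\R}|f(\sn u)-E(u)|\le\eps\text{ for some }E\in\mathcal B_\sigma\Big\},
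\qquad
a_\Lambda=\frac{\pi}{4\AGM(1,\Lambda^{-2})},
\]
where $\AGM$ is the arithmetic-geometric mean. Thus $a_1=\pi/4$, and $a_\Lambda=\ln(2\Lambda)+o(1)$ as $\Lambda\to\infty$.

\begin{thm}[Weight and bandwidth]\label{thm:band}
With $f,\Lambda,\eps,\eta,d$ as in Theorems \ref{thm:lower} and \ref{thm:upper},
\[
W_{\eps+4\eta}(f,\Lambda)\le\frac{4d^2}{\eta}\,e^{a_\Lambda\sigma_\eps(f,\Lambda)},
\qquad
e^{a_\Lambda\sigma_{\eps+\eta}(f,\Lambda)}\le\max\Big\{1,\ \frac3\eta\,W_\eps(f,\Lambda)\Big\}.
\]
\end{thm}

\begin{cor}[Time evolution and Chebyshev polynomials]\label{cor:time}
Fix $\Lambda\ge1$ and $\eps\in(0,1)$. Let $f$ be $\cos(tz)$, $\sin(tz)$, or the Chebyshev polynomial $T_t(z)$. For every sufficiently large constant $C$, as $t\to\infty$,
\[
R_\eps(f,\Lambda,t^C)=e^{(a_\Lambda+o(1))t}.
\]
For symmetric stochastic matrices of sparsity $t^C$, the complexity is $e^{(\pi/4+o(1))t}$.
\end{cor}

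The same exponent holds for $e^{itz}$, since the hard instances are real. Table \ref{tab} compares these results with the random-walk bound.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & Algorithms of \cite{MS} (entries) & Upper bound here & Lower bound here\\ \hline
general $f$ and $\Lambda$ & $W^2$ & $W$ & $W$\\ \hline
$\sin(tz)$, $\Lambda=1$ & $e^{2t}$ & $e^{\pi t/4}$ & $e^{\pi t/4}$\\ \hline
\end{tabular}
\caption{Main terms of the classical query bounds. The last two columns refer to Problem \ref{prob} with sufficiently large polynomial sparsity.}
\label{tab}
\end{table}

\subsection{Summary of the key ideas}

As in \cite{MS}, the lower bound begins with duality. The dual witness for approximate degree is a signed measure whose low moments vanish. The dual witness for approximate weight is a signed measure all of whose moments, after scaling by $\Lambda$, are at most $1/W$. Its two parts give probability measures $\nu_+$ and $\nu_-$ that are told apart by $f$.

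On a regular tree, a probability measure $\nu$ defines a Gaussian field with covariance $\int t^{\dist(u,v)}d\nu(t)$. The fields of $\nu_+$ and $\nu_-$ therefore have covariances that differ by $O(1/W)$ in every entry. We show that an adaptive algorithm must see about $W$ vertices to distinguish them. We then build finite random matrices and vectors that look locally like these fields, and whose spectral measures are close to $\nu_\pm$ rescaled by $\Lambda$.

For the upper bound we split $f$ into a short sum of products $g_1g_2$. Each factor is bounded on $[-1,1]$ and has weight about $\sqrt W$. The splitting comes from the identity $T_{2n}=2T_n^2-1$, transported from an ellipse to the disc of radius $\Lambda$. It remains to estimate the inner product of $g_1(A)\x$ and $g_2(A)\y$. The difficulty is that these vectors may be concentrated on coordinates that random walks rarely visit. However, such coordinates are large, so few walks are needed to recognise them. A multilevel estimator examines many coordinates coarsely and few coordinates accurately, and spends about $W$ walks on each level.

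\subsection{Related results}

Janzing and Wocjan \cite{JW} proved that estimating entries of powers of sparse matrices is PromiseBQP-complete. Apers, Gribling, Sen and Szab\'o \cite{AGSS} used random walks to estimate matrix powers, and \cite{MS} states this method for general polynomials. Gharibian and Le Gall \cite{GL} estimate $\langle\x|g(A)|\y\rangle$ with $s^{O(\deg g)}$ queries. For single transition probabilities, bidirectional methods also improve on plain sampling \cite{BL}. They explore the neighbourhood of one endpoint, which is not available for general vectors.

The closest work on the role of $\|A\|_1$ is that of Cifuentes, Wang, Silva, Berta and Aolita \cite{CWSBA}. They classify monomials, Chebyshev polynomials, time evolution and inversion as classically easy or BQP-hard under several normalisations. Our results concern query complexity, cover all continuous functions, and give the exponent. More recently, Ji, Li, Shao, Wang and Zhang \cite{JLSWZ} studied normalised traces in terms of approximate degree. Li, Liao and Yang \cite{LLY} showed that estimating the spectral density of a graph takes $2^{\Theta(1/\eps)}$ classical local queries. Chakrabarti, Herman, Kim and Ozgul \cite{CHKO} proved tightness of a quartic gap for dequantised linear algebra. We know of no earlier lower bound for matrix functions in terms of approximate weight.

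Several ingredients are borrowed. Duality between bounded linear estimators and nearly matching moments is familiar in statistics \cite{PW}. Gaussian inputs with close covariances come from work on Forrelation \cite{AA}, as does their analysis through second derivatives and interpolation \cite{RT,BS}. The decomposition of tree distances by common ancestors is standard in harmonic analysis \cite{BP}. The estimator combines multilevel Monte Carlo \cite{Giles} with the size-biased sampling scheme of Midzuno \cite{Mid}. Elliptic conformal maps were used for matrix functions, with a different aim, in \cite{HHT}.

\subsection{Outline of the paper}

Section \ref{sec:pre} collects preliminary facts. Section \ref{sec:lower} proves Theorem \ref{thm:lower}, and Section \ref{sec:upper} proves Theorem \ref{thm:upper}. Section \ref{sec:weights} proves Theorem \ref{thm:band}, Corollary \ref{cor:time} and Theorem \ref{thm:entry}.

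\section{Preliminaries}\label{sec:pre}

\subsection{Polynomial approximation}

Throughout, $\eta\le1/10$, $d=\max\{1,\adeg_\eta(f)\}$, and
\[
L=2d^2/\eta,\qquad r=1-1/L .
\]
Let $q$ be a polynomial of degree at most $d$ with $\|f-q\|_\infty\le\eta$. By Markov's inequality $q$ is $2d^2$-Lipschitz on $[-1,1]$. Hence
\begin{equation}\label{eq:shrink}
|f(rz)-f(z)|\le3\eta\qquad(z\in[-1,1]).
\end{equation}
Bernstein's growth inequality implies that a polynomial $p$ of degree at most $k$ satisfies
\begin{equation}\label{eq:growth}
|p(z)|\le\|p\|_\infty(2|z|+1)^k\qquad(z\in\mathbb C).
\end{equation}
Applying this to $q$ and using Cauchy's estimate on $|z|=\Lambda$, we get
\begin{equation}\label{eq:logW}
W_\eps(f,\Lambda)\le2(d+1)(3\Lambda)^d\qquad(\eps\ge\eta).
\end{equation}
So the logarithms of all weights below are at most $\poly(\Lambda d)$.

\begin{lem}\label{lem:disc}
Let $F$ be analytic in $|z|<\Lambda$, real on the real axis, and bounded by $M$. If $|F-f|\le\eps$ on $(-1,1)$, then $W_{\eps+4\eta}(f,\Lambda)\le LM$.
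\end{lem}

\begin{proof}
The $k$-th Taylor coefficient of $F(rz)$ has modulus at most $M(r/\Lambda)^k$. So every partial sum has weight at most $LM$, and the partial sums converge uniformly on $[-1,1]$. Now use \eqref{eq:shrink}.
\end{proof}

\begin{fact}[Akhiezer; see {\cite[Chapter V]{Ach}}]\label{fact:akh}
Let $F$ be analytic and bounded by $M$ in the strip $|\operatorname{Im}u|<a$, and real on $\R$. For every $\sigma>0$ there is $E\in\mathcal B_\sigma$ with $\sup_\R|F-E|\le(8/\pi)Me^{-a\sigma}$.
\end{fact}

We also use the standard bound $|E(u+iv)|\le e^{\sigma|v|}\sup_\R|E|$ for $E\in\mathcal B_\sigma$.

\subsection{The disc and the ellipse}

Let $\mathcal E_\rho$ be the interior of the ellipse with foci $\pm1$ whose semi-axes add up to $\rho$. On it $|T_j|\le\rho^j$. A function that is analytic and bounded by $M$ on $\mathcal E_\rho$ has $j$-th Chebyshev coefficient at most $2M\rho^{-j}$ in modulus \cite[Theorem 8.1]{Tre}.

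\begin{fact}[Schwarz; see \cite{Sze}]\label{fact:schwarz}
Let $\Lambda>1$, and let $K,K'$ be the complete elliptic integrals for the modulus $\Lambda^{-2}$. The function $\sn$ maps the strip $|\operatorname{Im}u|<K'/2$ onto the disc $|z|<\Lambda$. The formula
\[
\varphi_\Lambda(\sn u)=\sin\frac{\pi u}{2K}
\]
defines a conformal map from this disc onto $\mathcal E_\rho$, where $\rho=e^{\pi K'/(4K)}$. It is real on the real axis and maps $[-1,1]$ onto itself.
\end{fact}

Gauss's formula gives $K'/2=a_\Lambda$. For $\Lambda=1$, the function $\tanh$ maps the strip $|\operatorname{Im}u|<a_1$ conformally onto the unit disc.

The disc $|z|<\Lambda$ contains $\mathcal E_\Lambda$ and is contained in $\mathcal E_{3\Lambda}$. Comparing the conformal moduli of these three domains with $[-1,1]$ removed gives
\begin{equation}\label{eq:rho}
\Lambda\le\rho\le3\Lambda .
\end{equation}

\subsection{Removing signs}

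The following doubling construction is standard.

\begin{lem}\label{lem:signs}
Let $A$ be real symmetric with $\|A\|_1\le1$ and at most $s$ nonzero off-diagonal entries in each row. There is an $(s+2)$-sparse symmetric stochastic matrix $P$ such that
\[
f(P)(\x\oplus-\x)=f(A)\x\oplus-f(A)\x
\]
for all $f$ and $\x$. Each row of $P$ is determined by one row of $A$.
\end{lem}

\begin{proof}
Write $A=A^+-A^-$ in terms of its entrywise positive and negative parts. Let $D$ be diagonal with $D_{uu}=\frac12(1-\sum_v|A_{uv}|)$. Take
$P=\begin{pmatrix}A^++D&A^-+D\\A^-+D&A^++D\end{pmatrix}$.
It is stochastic, and $P(\x\oplus-\x)=A\x\oplus-A\x$.
\end{proof}

\section{Dual method for approximate weight}\label{sec:lower}

In this section $\eps'=\eps+18\eta$ and $W=\frac12W_{\eps'}(f,\Lambda)$. We assume $W\ge1/\eta$, since otherwise Theorem \ref{thm:lower} is trivial. In particular $\eps'<1$. We write $\poly$ for $\poly(\Lambda d/\eta)$.

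\subsection{The dual witness}

\begin{lem}\label{lem:witness}
There are probability measures $\nu_+,\nu_-$ on $[-r/\Lambda,r/\Lambda]$, each with at most $\poly$ atoms and with mass at least $\eta$ at $0$, such that
\begin{align}
\int f(\Lambda t)\,d(\nu_+-\nu_-)(t)&\ge2\eps+24\eta,\label{eq:gap}\\
\Big|\int t^k\,d(\nu_+-\nu_-)(t)\Big|&\le2r^{k/2}/W\qquad(k\ge1).\label{eq:moments}
\end{align}
\end{lem}

\begin{proof}
The real polynomials with $\|g\|_\Lambda\le W$ form a convex set at distance at least $\eps'$ from $f$. By the Hahn--Banach and Riesz theorems there is a signed measure $\mu$ on $[-1,1]$, of total variation at most $1$, with
\[
\int f\,d\mu\ \ge\ \eps'+W\sup_{k\ge0}\Big|\int(z/\Lambda)^k\,d\mu\Big| .
\]
Thus $\int f\,d\mu\ge\eps'$, and the supremum is at most $1/W$.

Let $D=\lceil2L\ln W\rceil$, which is at most $\poly$ by \eqref{eq:logW}. By Carath\'eodory's theorem we may replace $\mu$ by a signed measure with at most $D+3$ atoms and total variation at most $1$, keeping the integrals of $f,1,z,\dots,z^D$. Its positive and negative parts $\mu_\pm$ each have mass at most $(1+\eta)/2$, because $|\int d\mu|\le1/W\le\eta$.

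Let $\nu_\pm$ be the image of $2(1-2\eta)\mu_\pm$ under $z\mapsto rz/\Lambda$, with the missing mass placed at $0$. That mass is at least $1-(1-2\eta)(1+\eta)\ge\eta$. By \eqref{eq:shrink}, the left side of \eqref{eq:gap} equals
\[
2(1-2\eta)\Big(\int f(rz)\,d\mu-f(0)\int d\mu\Big)\ \ge\ 2(1-2\eta)(\eps'-4\eta)\ \ge\ 2(\eps'-6\eta).
\]
The left side of \eqref{eq:moments} is at most $2r^k/W$ if $k\le D$. If $k>D$ it is at most $2r^k$, and $r^{k/2}\le1/W$.
\end{proof}

\subsection{Gaussian fields on trees}

Take a forest of infinitely many rooted infinite $s$-regular trees. For $|t|<1$, the kernel $t^{\dist(u,v)}$ is the covariance of a Gaussian Markov field. Each root is standard normal, and each child is $t$ times its parent plus independent normal noise of variance $1-t^2$. The kernel is $0$ between different trees, and for $t=0$ it is the identity. The \emph{$\nu$-field} is the centred Gaussian field $Y$ with covariance $\int t^{\dist(u,v)}d\nu(t)$.

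A \emph{forest algorithm} proceeds in steps. In each step it chooses an unread vertex that is a root or a child of a vertex already read, and it reads the value of $Y$ there. It may be adaptive and randomised.

\begin{lem}\label{lem:forest}
For a forest algorithm with at most $n$ steps, the acceptance probabilities on the $\nu_+$-field and the $\nu_-$-field differ by at most $8nL^2/(\eta W)$.
\end{lem}

\begin{proof}
We may assume that the algorithm is deterministic, makes exactly $n$ steps, and opens the trees in order. Then only finitely many vertices can be reached. Let $\mathcal A(Y)\in\{0,1\}$ be its output.

Both measures have mass at least $\eta$ at $0$. So the fields can be written as $g_\pm+\sqrt\eta\,\zeta$, where $g_\pm$ is centred Gaussian and $\zeta$ is an independent standard normal vector. The function $H(g)=\E_\zeta\,\mathcal A(g+\sqrt\eta\,\zeta)$ is smooth with bounded derivatives, and for $u\ne v$
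\[
\partial_u\partial_vH(g)=\eta^{-1}\,\E_\zeta\big[\mathcal A(g+\sqrt\eta\,\zeta)\,\zeta_u\zeta_v\big].
\]
Put $\Delta_k=\int t^kd(\nu_+-\nu_-)$, so that $\Delta_0=0$. Gaussian interpolation between $g_-$ and $g_+$ gives
\begin{equation}\label{eq:interp}
|\E H(g_+)-\E H(g_-)|\le\frac12\sum_{k\ge1}|\Delta_k|\,\sup_g\Big|\sum_{\dist(u,v)=k}\partial_u\partial_vH(g)\Big| ,
\end{equation}
where the inner sum is over ordered pairs.

Fix $g$, and let $S$ be the set of vertices read. Given the transcript, the variables $\zeta_u$ with $u\notin S$ are independent and standard normal. So only pairs inside $S$ contribute to the inner sum.

For $w\in S$ and $a\ge0$, let $Z_{w,a}$ be the sum of $\zeta_u$ over those $u\in S$ that are descendants of $w$ at distance $a$. The set $S$ is closed under taking ancestors, so
\begin{equation}\label{eq:tree}
\sum_{\substack{u,v\in S\\ \dist(u,v)=k}}\zeta_u\zeta_v
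=\sum_{w\in S}\ \sum_{a+b=k}Z_{w,a}Z_{w,b}
-\sum_{\substack{w\in S\\ w\text{ not a root}}}\ \sum_{a+b=k-2}Z_{w,a}Z_{w,b}.
\end{equation}
Indeed, suppose that the lowest common ancestor of $u$ and $v$ has depth $j$. The first sum counts the pair once if $k-\dist(u,v)\in\{0,2,\dots,2j\}$. The second counts it once if $k-\dist(u,v)\in\{2,4,\dots,2j\}$. Otherwise they do not count it.

Let $w$ be the vertex read at a fixed step. Its descendants are read later, and whether a vertex contributes to $Z_{w,a}$ is known before its value is seen. So $Z_{w,a}$ is a sum of martingale differences, and $\E Z_{w,a}^2$ is its expected number of terms. Each vertex has at most one ancestor at distance $a$. Hence $\E\sum_{w\in S}Z_{w,a}^2\le n$ for every $a$.

By Cauchy--Schwarz, the expected modulus of \eqref{eq:tree} is at most $(k+1)n+(k-1)n=2kn$. So \eqref{eq:interp} is at most $(n/\eta)\sum_kk|\Delta_k|$. The lemma follows from \eqref{eq:moments} and $\sum_kkr^{k/2}\le4L^2$.
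\end{proof}

\subsection{From trees to finite matrices}

We prove the lower bound against a stronger oracle. A \emph{probe} at an index $v$ returns the whole row $v$ of $A$ together with $\y_v$.

\begin{prop}\label{prop:finite}
There are $s=\poly$, $N\le2^{\poly}$ and distributions $\mathcal D_\pm$ on pairs $(A,\y)$ with the following properties. The matrix $A$ is real, symmetric, $N\times N$ and $s$-sparse with $\|A\|_1\le\Lambda$, and $\y$ is a real unit vector.
\begin{enumerate}
\item[(i)] With probability at least $0.99$, we have $\|A\|\le1$ and
$\big|\langle\y|f(A)|\y\rangle-\int f(\Lambda t)\,d\nu_\pm\big|\le11\eta$.
\item[(ii)] $N\max_v\y_v^2\le2/\eta^2$.
\item[(iii)] For every algorithm making $n\le W$ probes there is a forest algorithm with at most $n$ steps such that, for both signs, the acceptance probability of the former on $\mathcal D_\pm$ is within $0.03$ of that of the latter on the $\nu_\pm$-field.
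\end{enumerate}
\end{prop}

\begin{proof}
\emph{A hidden Markov field.} List the atoms of the product measure $\nu_+\otimes\nu_-$ as $(t_a^+,t_a^-)$, with masses $c_a^2$, for $a=1,\dots,m$. Here $m\le\poly$. Fix a sign, write $t_a=t_a^\pm$, and put $t_0=0$. On the forest let $G=(G_0,\dots,G_m)$ consist of independent Markov fields with parameters $t_0,\dots,t_m$. Then $Y=\sum_{a\ge1}c_aG_a$ is the $\nu_\pm$-field, and the $c_a$ do not depend on the sign.

Let $\gamma$ be the standard Gaussian measure on $\R^{m+1}$. Let $M$ be the transition operator of $G$ along an edge, acting on $L^2(\gamma)$. Its eigenfunctions are the products of Hermite polynomials. In particular $Mg_a=t_ag_a$ for the coordinate functions $g_a$, and $M$ has norm at most $r/\Lambda$ on odd functions.

\emph{Discretisation.} Let $s\ge2$, to be fixed below. With a small constant $c_0>0$, put
\[
n_0=\lceil W\rceil(s+1),\quad
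\theta=\frac{\eta}{6d^2\sqrt m},\quad
\delta=\frac{c_0\eta^2}{n_0\sqrt L},\quad
B=L\sqrt{2\ln(200n_0(m+1))}.
\]
Cut $\R$ into an even number $\ell$ of intervals of equal Gaussian measure. Let $\Omega$ be the resulting set of $\ell^{m+1}$ cells in $\R^{m+1}$. Let $\Pi$ be conditional expectation given the cell, and put $\bar g_a=\Pi g_a$. Choose $\ell$ so that every cell meeting $[-B,B]^{m+1}$ has diameter at most $\delta$, and so that $\|g_a-\bar g_a\|\le\theta/\Lambda$. From the formula for the Gaussian density, $\log\ell=O(B^2+\log(m\Lambda/\delta\theta))$ suffices.

The operator $Q=\Pi M\Pi$ is a symmetric stochastic matrix on $\Omega$, and $Q(-\alpha,-\beta)=Q(\alpha,\beta)$. Let $h$ be the least even integer above $C_0(|\Omega|+n_0)(n_0+\Lambda/\theta)$, where $C_0$ is a large constant. Round the off-diagonal entries of $Q$ down to multiples of $2/h$, and add the remainder to the diagonal. The result $Q'$ has the same symmetries, and $\|Q-Q'\|_1\le4|\Omega|/h$.

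\emph{The instance.} Let $\Omega_+$ be the set of cells on which $g_0>0$. Take $h$ vertices of each type $\alpha\in\Omega_+$, so $N=h|\Omega_+|$. Consider the signed perfect matchings in which, for all $\alpha,\beta\in\Omega_+$ and $e=\pm1$, exactly $hQ'(\alpha,e\beta)$ vertices of type $\alpha$ are matched with sign $e$ to vertices of type $\beta$. They exist because these numbers are even and symmetric in $\alpha,\beta$.

Choose $s$ such matchings uniformly and independently. Let $A$ be $\Lambda/s$ times the sum of their signed adjacency matrices. Then $A$ is $s$-sparse and $\|A\|_1\le\Lambda$.

For real $z$, let $[z]$ be obtained by clipping $z$ to $[-1/\eta,1/\eta]$ and rounding to the nearest multiple of $\eta$, with ties towards $0$. Put $\bar Y=\sum_{a\ge1}c_a\bar g_a$, and give each vertex of type $\alpha$ the label $y=[\bar Y(\alpha)]$. Let $\y$ be the label vector scaled to unit length. The scaling factor does not depend on the sign. Finally, name the vertices by a uniformly random permutation. This defines $\mathcal D_\pm$.

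\emph{Proof of (i) and (ii).} The matrix $Q_{\rm odd}(\alpha,\beta)=Q(\alpha,\beta)-Q(\alpha,-\beta)$ on $\Omega_+$ represents $Q$ on odd functions. Let $\bar A=\Lambda Q_{\rm odd}\otimes J/h$, where $J$ is the $h\times h$ all-ones matrix. Then $\|\bar A\|\le r$. By symmetry among vertices of the same type,
\[
\|\E A-\bar A\|=O(\Lambda|\Omega|/h)\le\theta/2 .
\]
The matrix Hoeffding inequality \cite[Theorem 1.3]{Tro} shows that an average of $s$ independent centred Hermitian $N\times N$ matrices of norm at most $2$ has norm $O(\sqrt{\log N/s})$ with probability at least $0.99$. Since $\log N\le\poly\cdot\log s$, we can fix $s=\poly$ so that $\|A-\bar A\|\le\theta$ with this probability. Assume this event. Then $\|A\|\le r+\theta\le1$.

Use the $L^2$ norm of the uniform distribution on the vertices. The vectors $\bar g_1,\dots,\bar g_m$ are orthogonal and have a common norm in $[1-\theta,1]$. Since $(Q-t_a)\bar g_a=\Pi M(\bar g_a-g_a)$, their normalisations $u_a$ satisfy $\|(A-\Lambda t_a)u_a\|\le3\theta$. Let $u=\sum_ac_au_a$, which is a unit vector. Replacing $f$ by the $2d^2$-Lipschitz polynomial $q$ gives
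\[
\Big|\langle u|f(A)|u\rangle-\sum_ac_a^2f(\Lambda t_a)\Big|\le2\eta+2d^2\sqrt m\cdot3\theta=3\eta .
\]
The sum on the left is $\int f(\Lambda t)\,d\nu_\pm$.

We have $|[z]-z|\le\eta/2+\eta z^2/4$, and $\E\bar Y^4\le3$ by Jensen's inequality. So $\|y-\bar Y\|\le\eta$ and $\|y-u\|\le2\eta$. Hence $y/\|y\|$ is within $4\eta$ of $u$, which changes the quadratic form by at most $8\eta$. This proves (i). The bound $\|y\|\ge1-2\eta$ does not depend on $A$, and together with $|y|\le1/\eta+\eta/2$ it gives (ii).

\emph{Proof of (iii).} On the forest put $\chi(v)=\operatorname{sign}G_0(v)$. Give the edge $uv$ the entry $\chi(u)\chi(v)\Lambda/s$, and give $v$ the label $\chi(v)[Y(v)]$. The signs $\chi(v)$ are independent, uniform and independent of $Y$. A forest algorithm can therefore answer probes to this infinite instance, with at most one step per probe. It invents the signs, assigns uniformly random unused names to new neighbours, and opens a new tree whenever an unseen name is probed.

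Call a vertex \emph{exposed} if it or one of its neighbours has been probed. At most $n_0$ vertices are exposed. We couple this process with $\mathcal D_\pm$ one exposed vertex at a time. We require that each new vertex $v$ is distinct from the earlier ones, that its type is the cell of $\chi(v)G(v)$, and that the edge signs and labels agree.

In order of exposure, the normal variables that generate $G$ are independent. Each coordinate of $G(v)$ is a combination of them whose coefficients have absolute sum at most $\sum_jr^j=L$. So, except with probability $0.01$, all exposed values of $G$ lie in $[-B,B]^{m+1}$.

Suppose the coupling has succeeded so far, and a child $v$ of $u$ is exposed. Let $\alpha$ be the type of $u$. There are three sources of error.
\begin{itemize}
\item The Gaussian noise has variance at least $1/L$ in every coordinate, and $\alpha$ has diameter at most $\delta$. So the law of the cell of $\chi(u)G(v)$ is within $\delta\sqrt L$ of $Q(\alpha,\cdot)$ in total variation.
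\item In the finite instance let $\beta$ be the type of the partner of $u$, and $e$ the sign of the edge. The conditional law of $e\beta$ is within $O((|\Omega|+n_0)/h)$ of $Q(\alpha,\cdot)$. The partner is already exposed with probability $O(n_0/h)$.
\item If the cells agree and have diameter at most $\delta$, the labels can differ only when $Y(v)$ is within $\delta$ of one of the $O(\eta^{-2})$ jumps of $[\cdot]$. This has conditional probability $O(\delta\sqrt L/\eta^2)$.
\end{itemize}
The same bounds hold for a new root, whose type in the finite instance is within $O(n_0/h)$ of uniform. For suitable $c_0$ and $C_0$ these errors add up to at most $0.02$ over $n_0$ exposures. When the coupling succeeds, the names can be coupled too, and the transcripts agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose an algorithm solves Problem \ref{prob} with $R$ queries. Run it on $\mathcal D_\pm$ with $\x=\y$. A matrix query or an entry of $\y$ costs one probe. By (ii), rejection sampling produces a sample from $\y$ with at most $2/\eta^2$ probes in expectation. Stop the simulation after $n=\lfloor200R/\eta^2\rfloor$ probes. By Markov's inequality this adds at most $0.01$ to the error probability.

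Accept if the real part of the estimate exceeds the average of the two numbers $\int f(\Lambda t)\,d\nu_\pm$. By (i) and \eqref{eq:gap}, the acceptance probabilities on $\mathcal D_+$ and $\mathcal D_-$ differ by at least $1/3-0.04$. If $n\le W$, then (iii) and Lemma \ref{lem:forest} give $8nL^2/(\eta W)\ge1/5$. So in every case $n\ge\eta W/(40L^2)$, and $R=\Omega(\eta^5W/d^4)$.

If $\Lambda=1$, apply Lemma \ref{lem:signs} and use the vector $(\y\oplus-\y)/\sqrt2$. A probe to the new instance costs one probe to the old one.
\end{proof}

\section{A classical algorithm linear in the weight}\label{sec:upper}

\subsection{Splitting a function into products}

\begin{lem}\label{lem:split}
Let $\eta\le\eps_0\le1$ and $W=1+W_{\eps_0}(f,\Lambda)$. Then $f$ is within $\eps_0+5\eta$, uniformly on $[-1,1]$, of a sum of $\poly(\Lambda d/\eta)$ terms $c\,g_1g_2$ with $|c|\le8$. Each $g_i$ is a real polynomial of degree $\poly(\Lambda d/\eta)$ with
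\[
\|g_i\|_\infty\le2,\qquad\|g_i\|_\Lambda\le\sqrt W\,\poly(\Lambda d/\eta).
\]
\end{lem}

\begin{proof}
Take a real polynomial $p$ with $\|f-p\|_\infty\le\eps_0$ and $\|p\|_\Lambda\le W$. By \eqref{eq:shrink}, $p(rz)$ is within $\eps_0+3\eta$ of $f$. It is bounded by $2$ on $[-1,1]$ and by $W$ on the disc $|z|<\Lambda/r$.

Let $\varphi=\varphi_{\Lambda/r}$ map this disc onto $\mathcal E_\rho$, as in Fact \ref{fact:schwarz}. By \eqref{eq:rho} we have $1/r\le\rho\le6\Lambda$. Expanding $p(r\varphi^{-1}(\cdot))$ in Chebyshev polynomials gives
\[
p(rz)=\sum_{j\ge0}c_jT_j(\varphi(z)),\qquad|c_j|\le\min\{4,\ 2W\rho^{-j}\}.
\]
Let $n$ be the least integer with $\rho^n\ge2LW/\eta$. Then $n\le\poly(\Lambda d/\eta)$ by \eqref{eq:logW}, and the terms with $j>n$ contribute at most $\eta$ on $[-1,1]$. For $j\le n$ use
\[
T_j=2\,T_{\lceil j/2\rceil}T_{\lfloor j/2\rfloor}-T_{j\bmod2}\,T_0 .
\]
This gives $2(n+1)$ products with coefficients of modulus at most $8$.

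Each factor has the form $T_a\circ\varphi$ with $a\le(n+1)/2$. It is bounded by $1$ on $[-1,1]$, and on the disc by
\[
\rho^{(n+1)/2}\le w_0:=\rho\sqrt{2LW/\eta}.
\]
So its $k$-th Taylor coefficient has modulus at most $w_0(r/\Lambda)^k$. Every Taylor polynomial of the factor therefore has weight at most $Lw_0$. The one of degree $D$ differs from the factor by at most $Lw_0r^D$ on $[-1,1]$. Choose $D=\poly(\Lambda d/\eta)$ so that this is at most $\eta/(48(n+1))$. Replacing all factors by these polynomials changes the sum by at most $\eta$.
\end{proof}

\subsection{A multilevel random-walk estimator}

If $g_1$ and $g_2$ have weight $w_1$, plain random walks estimate $\langle\x|g_1(A)g_2(A)|\y\rangle$ with about $w_1^4$ samples. The next result reduces this to about $w_1^2$ when both factors are bounded on $[-1,1]$.

\begin{prop}\label{prop:product}
Let $g_1,g_2$ be real polynomials of degree at most $D$, with $\|g_i\|_\infty\le2$ and $\|g_i\|_\Lambda\le w_1$, where $D\ge1$ and $w_1\ge2$. Let $A,\x,\y$ be as in Problem \ref{prob}, and let $0<\xi<1$. Then $\langle\x|g_1(A)g_2(A)|\y\rangle\pm\xi$ can be computed, with probability at least $2/3$, using $w_1^2\poly(s,D,1/\xi,\log w_1)$ queries.
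\end{prop}

\begin{proof}
By polarisation, applied with $\y$ multiplied by powers of $i$, it suffices to estimate $\|F\|^2$ for $F=g_1(A)\x+g_2(A)\y$. Note that $\|F\|\le4$.

\emph{Samples.} Let $P$ be the symmetric stochastic matrix with $P_{uv}=|A_{uv}|/\Lambda$ for $u\ne v$. Then $|A_{uv}|\le\Lambda P_{uv}$ for all $u,v$. Put $\pi(u)=(|\x_u|^2+|\y_u|^2)/2$ and $w=2(D+1)w_1$.

A \emph{sample at $v$} is a walk $v=u_0,\dots,u_k=u$ of the chain $P$, where $k$ is uniform in $\{0,\dots,D\}$. It costs $O(sD)$ queries. Associate with it the numbers
\[
X=(D+1)\,(g_{1,k}\x_u+g_{2,k}\y_u)\prod_{j=1}^k\frac{A_{u_{j-1}u_j}}{P_{u_{j-1}u_j}},
\qquad Z=w\sqrt{\pi(u)} .
\]
Write $\E_v$ for expectation over independent samples at $v$. Then $\E_vX=F_v$ and $|X|\le Z$. Define $p(v)$ by $\E_vZ^2=w^2p(v)$. Since $P$ is doubly stochastic, $\sum_vp(v)=1$.

Let $\kappa=32\ln(16w^2)$. For $n$ samples at $v$ define
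\[
\bar X_n=\frac1n\sum_{i=1}^nX_i,\qquad
V_n=\frac1n\sum_{i=1}^nZ_i^2,\qquad
S_n=\Big(|\bar X_n|-5\sqrt{\kappa V_n/n}\Big)_+^2,\qquad
M_n=\sum_v\E_vS_n .
\]
We have $0\le S_n\le V_n$ and $M_1=0$. Also $\big|\sqrt{S_n}-|F_v|\big|\le|\bar X_n-F_v|+5\sqrt{\kappa V_n/n}$. The triangle inequality in $L^2$ therefore gives
\begin{equation}\label{eq:bias}
\big|\sqrt{M_n}-\|F\|\big|\le6w\sqrt{\kappa/n}.
\end{equation}
The next claim shows that the threshold in $S_n$ removes the sampling noise even when $n$ is much smaller than $w^2$.

\medskip
\noindent\textbf{Claim 1.} $M_n=O(\log(nw))$ for all $n\ge2$.

\emph{Proof of the claim.} Fix $v$ and put $n'=n-1$. If $\Pr_v[Z>0]\le\kappa/n'$, let $\tau=0$. Otherwise let $\tau$ be the least number of the form $2^j$, $j\in\mathbb Z$, with $\Pr_v[Z>\tau]\le\kappa/n'$. In this case $\Pr_v[Z>\tau/2]>\kappa/n'$. Put
\[
m(v)=\E_v[X\mathbf 1_{Z\le\tau}],\qquad b^2=n'\,\E_v\min(Z,\tau)^2\ \ge\ \kappa\tau^2/4 .
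\]
Consider the samples $2,\dots,n$, and let $U=\sum_{i\ge2}Z_i^2$.
\begin{itemize}
\item By Chernoff's bound, at most $2\kappa$ of them have $Z_i>\tau$, except with probability $e^{-\kappa/3}$. By Cauchy--Schwarz, their $X_i$ then add up to at most $\sqrt{2\kappa U}$ in modulus.
\item By Chernoff's bound for the variables $\min(Z_i,\tau)^2$, we have $U\ge b^2/2$, except with probability $e^{-\kappa/32}$.
\item By Bernstein's inequality for the real and imaginary parts, $\sum_{i\ge2}X_i\mathbf 1_{Z_i\le\tau}$ is within $\sqrt{2\kappa}\,b$ of $n'm(v)$, except with probability $4e^{-\kappa/5}$. Here we use that the total variance is at most $b^2$ and that $\tau\le2b/\sqrt\kappa$.
\end{itemize}
The last two statements are trivial if $\tau=0$. When all three hold, $|\sum_{i\ge2}X_i|\le n'|m(v)|+4\sqrt{\kappa U}$. Since $|X_1|\le Z_1$, this implies $S_n\le|m(v)|^2$ whatever the first sample is.

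Let $\mathcal F$ be the event $S_n>|m(v)|^2$. It is symmetric in the samples, so
\[
\E_v[S_n\mathbf 1_{\mathcal F}]\le\E_v[V_n\mathbf 1_{\mathcal F}]=\E_v[Z_1^2\mathbf 1_{\mathcal F}]\le6e^{-\kappa/32}w^2p(v)\le p(v).
\]
Hence $M_n\le1+\sum_v|m(v)|^2$.

If $\tau=0$ then $m(v)=0$. If $\tau>0$ then $w^2p(v)\ge\tau^2/(4n)$. So the samples with $Z\le\tau/(2w\sqrt n)$ contribute at most $\sqrt{p(v)}$ to $|m(v)|$. The rest of $m(v)$ is the $v$-th coordinate of
\[
F^{(\tau)}=g_1(A)\Pi_\tau\x+g_2(A)\Pi_\tau\y,
\]
where $\Pi_\tau$ projects onto the coordinates in $I_\tau=\{u:\ \tau/(2w\sqrt n)<w\sqrt{\pi(u)}\le\tau\}$. Since $\|g_i(A)\|\le2$, we have $\|F^{(\tau)}\|^2\le16\pi(I_\tau)$. As $\tau$ ranges over the powers of two, each $u$ lies in $O(\log(nw))$ of the sets $I_\tau$. Therefore
\[
\sum_v|m(v)|^2\le2+2\sum_\tau\|F^{(\tau)}\|^2=O(\log(nw)).
\]
This proves Claim 1.

\medskip
\noindent\textbf{Claim 2.} For even $n$, one can use $n$ walks to generate a random variable $\Gamma_n$ with
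\[
\E\Gamma_n=M_n-M_{n/2},\qquad\E\Gamma_n^2=O\big(1+\kappa w^2\log(nw)/n\big).
\]

\emph{Proof of the claim.} Draw $u$ from $\pi$ and $k$ uniformly, and walk $k$ steps from $u$ to a vertex $v$. Regard the reversed walk as a sample at $v$. Insert it at a uniformly random position among $n-1$ fresh samples at $v$. Since $P$ is symmetric, the outcome $(v;\omega_1,\dots,\omega_n)$ has probability
\[
\frac{V_n}{w^2}\prod_{i=1}^n\Pr\nolimits_v[\omega_i].
\]
Output $\Gamma_n=w^2(S_n-S_{n/2})/V_n$, where $S_{n/2}$ uses the first half of the samples. Both $S_n$ and $S_{n/2}$ vanish when $V_n=0$. So the mean is as claimed, and with the convention $0/0=0$,
\[
\E\Gamma_n^2=w^2\sum_v\E_v\frac{(S_n-S_{n/2})^2}{V_n}.
\]

Under $\E_v$, condition on the unordered pairs $\{\omega_i,\omega_{i+n/2}\}$. This fixes $V_n$. The difference $\bar X_n-\bar X_{n/2}$ is then a sum with independent random signs, whose coefficients have squared moduli adding up to at most $2V_n/n$. By Hoeffding's inequality its modulus is at most $\sqrt{\kappa V_n/n}$, except with probability $4e^{-\kappa/8}$.

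We have $V_{n/2}\le2V_n$. So outside the exceptional event $|\sqrt{S_n}-\sqrt{S_{n/2}}|\le11\sqrt{\kappa V_n/n}$, and
\[
(S_n-S_{n/2})^2\le242\,(S_n+S_{n/2})\,\kappa V_n/n .
\]
On the exceptional event we use $(S_n-S_{n/2})^2\le4V_n^2$. Altogether
\[
\E\Gamma_n^2\le242\,\kappa w^2(M_n+M_{n/2})/n+16w^4e^{-\kappa/8}.
\]
The last term is at most $1$, so Claim 1 proves Claim 2.

\medskip
\emph{The algorithm.} By \eqref{eq:bias} there is $n_*=2^J=O(\kappa w^2/\xi^2)$ such that $M_{n_*}$ is within $\xi/2$ of $\|F\|^2$. Write $M_{n_*}=\sum_n(M_n-M_{n/2})$, where $n=2,4,\dots,n_*$. Estimate the term for $n$ by the average of
\[
O\Big(\frac{J}{\xi^2}\Big(1+\frac{\kappa w^2\log(nw)}{n}\Big)\Big)
\]
independent copies of $\Gamma_n$. With a suitable constant, the total variance is at most $\xi^2/100$. By Chebyshev's inequality the sum is then within $\xi/2$ of $M_{n_*}$ with probability at least $0.96$. So all four norms needed for polarisation are accurate with probability at least $2/3$. Each copy of $\Gamma_n$ uses $n\le n_*$ walks, so each level uses $w^2\poly(1/\xi,\log w)$ walks.
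\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:split} with $\eps_0=\eps-6\eta$. This approximates $f(A)$ within $\eps-\eta$ in operator norm by a sum of $m=\poly(\Lambda d/\eta)$ products. Estimate each product by Proposition \ref{prop:product} with $\xi=\eta/(16m)$. Taking medians of the real and imaginary parts over $O(\log m)$ runs gives error at most $\eta/(8m)$, with failure probability at most $1/(3m)$. The total error is at most $\eps$. The query bound follows from \eqref{eq:logW}.
\end{proof}

\section{Estimating the weight, and applications}\label{sec:weights}

\subsection{Weight and bandwidth}

\begin{proof}[Proof of Theorem \ref{thm:band}]
Let $E\in\mathcal B_\sigma$ be within $\eps$ of $f\circ\sn$ on $\R$. Then $|E|\le2$ on $\R$. We show that we may take $E=F\circ\sn$ with $F$ analytic in $|z|<\Lambda$.

For $\Lambda=1$, take $F=E\circ\operatorname{artanh}$. For $\Lambda>1$, the function $\sn$ is invariant under $u\mapsto u+4K$ and $u\mapsto2K-u$. Average $E$ over more and more translates by multiples of $4K$, and take a locally uniform limit along a subsequence. Then average the limit with its reflection. The new function still lies in $\mathcal B_\sigma$ and has error at most $\eps$. Being periodic, it is a trigonometric polynomial. By the reflection symmetry it is a polynomial in $\sin(\pi u/2K)=\varphi_\Lambda(\sn u)$.

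In both cases $\sn$ maps the strip $|\operatorname{Im}u|<a_\Lambda$ onto the disc, so $|F|\le2e^{a_\Lambda\sigma}$. Lemma \ref{lem:disc} gives the first inequality.

Conversely, let $p$ be a real polynomial within $\eps$ of $f$. Then $p\circ\sn$ is analytic in the strip and bounded there by $\|p\|_\Lambda$. If $3\|p\|_\Lambda\le\eta$, it is within $\eta$ of the zero function. Otherwise Fact \ref{fact:akh} approximates it within $\eta$ by a function of type $\sigma$, where $e^{a_\Lambda\sigma}=3\|p\|_\Lambda/\eta$. This gives the second inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
The three functions have approximate degree $O(t)$ at every fixed precision. Take $\eta$ to be a small constant. By Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:band}, it suffices to show that $\sigma_\eps(f,\Lambda)=(1+o(1))t$ for every fixed $\eps\in(0,1)$.

In each case $f(\sn u)=\cos(t\psi(u)+\vartheta_t)$ for a phase $\vartheta_t$. Here $\psi=\sn$ for the first two functions. For $T_t$, the function $\psi$ is the Jacobi amplitude, defined by $\sn u=\sin\psi(u)$. In all cases $\psi(0)=0$, $\psi'(0)=1$, $|\psi'|\le1$, and $\psi''$ is bounded on $\R$. Fix $\delta\in(0,1)$.

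For the upper bound, take a real even Schwartz function $\Phi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-1-\delta,1+\delta]$. Then
\[
E(u)=\int\Phi(v)\,f(\sn(u-v/t))\,dv
\]
lies in $\mathcal B_{(1+\delta)t}$. We have $t\psi(u-v/t)=t\psi(u)-\psi'(u)v+O(v^2/t)$. Since $|\psi'(u)|\le1$, it follows that $E(u)=f(\sn u)+O_\delta(1/t)$ uniformly in $u$.

For the lower bound, suppose that $E_t\in\mathcal B_{(1-\delta)t}$ is within $\eps$ of $f\circ\sn$ for arbitrarily large $t$. A subsequence of the functions $E_t(v/t)$ converges locally uniformly to some $E\in\mathcal B_{1-\delta}$ that is within $\eps$ of $\cos(v+\vartheta)$ on $\R$, for some $\vartheta$. Since $\eps<1$, this function has at least $2R/\pi-2$ zeros in $[-R,R]$. By Jensen's formula, the mean of $\ln|E|$ on the circle $|v|=R$ is then at least $2R/\pi-O(\log R)$. But $|E(v)|\le2e^{(1-\delta)|\operatorname{Im}v|}$ bounds this mean by $2(1-\delta)R/\pi+O(1)$. This is a contradiction for large $R$.
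\end{proof}

\subsection{Single entries}

We use the following case of the classical lower bound of Montanaro and Shao. The matrices in their proof are real, as they are built from Hadamard gates and signs.

\begin{lem}[{\cite[Theorem 1.8]{MS}} with $s=4$]\label{lem:MS}
Let $g:[-1,1]\to[-1,1]$ be continuous with $\adeg_{2\eps}(g)\ge1$. Computing $\langle i|g(B)|j\rangle\pm\eps/4$ for real symmetric $4$-sparse matrices $B$ with $\|B\|\le1$ takes
$\Omega\big(2^{\adeg_{2\eps}(g)/6}/\adeg_\eps(g)\big)$ classical queries.
\end{lem}

We apply it to the restriction of $f$ to an interval whose length is comparable to its distance from $\pm1$. For $t\in\R$ put
\[
\alpha_t=\tanh t,\qquad\beta_t=(1-\alpha_t^2)/4,\qquad f_t(z)=f(\alpha_t+\beta_tz).
\]
Note that $|\alpha_t|+2\beta_t\le1$. The next lemma shows that large weight forces large degree on one of these intervals.

\begin{lem}\label{lem:glue}
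Let $k=\max_t\adeg_{2\eps}(f_t)$. Then $W_{2\eps+5\eta}(f,1)\le L\,e^{O(k+\log(1/\eta))}$.
\end{lem}

\begin{proof}
Let $p_t$ be the best uniform approximation of $f_t$ of degree at most $k$. It depends continuously on $t$, and $\|p_t\|_\infty\le2$. For $w=u+iv$ with $|v|\le\pi/4$ put
\[
z_t(w)=\frac{\tanh w-\alpha_t}{\beta_t}=\frac{4\sinh(w-t)\cosh t}{\cosh w}.
\]
We have $|\cosh w|\ge\cosh u/\sqrt2$ and $\cosh t\le e^{|u-t|}\cosh u$. So $|z_t(w)|\le6e^{2|u-t|}$, and \eqref{eq:growth} gives
\[
|p_t(z_t(w))|\le2\,(13e^{2|u-t|})^k .
\]
If $w$ is real and $|w-t|\le1/5$, then $|z_t(w)|\le4e^{1/5}\sinh(1/5)<1$. In that case $p_t(z_t(w))$ is within $2\eps$ of $f(\tanh w)$.

Let $\lambda=C(k+\ln(1/\eta))$ for a large constant $C$, and define
\[
E(w)=\sqrt{\lambda/\pi}\int_\R e^{-\lambda(w-t)^2}\,p_t(z_t(w))\,dt .
\]
This function is analytic in the strip $|v|<\pi/4$. It is bounded there by $e^{O(\lambda)}$, because $|e^{-\lambda(w-t)^2}|\le e^{\lambda}e^{-\lambda(u-t)^2}$. For real $w$,
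\[
|E(w)-f(\tanh w)|\le2\eps+3\sqrt{\lambda/\pi}\int_{|z|>1/5}e^{-\lambda z^2}(13e^{2|z|})^k\,dz\le2\eps+\eta .
\]
Now apply Lemma \ref{lem:disc} to $E\circ\operatorname{artanh}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entry}]
Take $\eta=\eps/5$, and let $t$ attain the maximum $k$ in Lemma \ref{lem:glue}. That lemma gives $2^{k/6}\ge W_{3\eps}(f,1)^c/\poly(d/\eps)$ for a constant $c>0$. If $k=0$ there is nothing to prove.

Otherwise, given $B$ as in Lemma \ref{lem:MS}, put $A=\alpha_tI+\beta_tB$. Since $\|B\|_1\le2\|B\|\le2$, we have $\|A\|_1\le1$. Also $f(A)=f_t(B)$. Lemma \ref{lem:signs} gives a $6$-sparse symmetric stochastic matrix $P$ such that $\langle i|f(A)|j\rangle$ is the difference of two entries of $f(P)$. A query to $P$ costs $O(1)$ queries to $B$. So a constant number of estimates of entries of $f(P)$ to precision $\eps/8$ yields $\langle i|f_t(B)|j\rangle\pm\eps/4$. As $\adeg_\eps(f_t)\le d$, Lemma \ref{lem:MS} shows that $\Omega(2^{k/6}/d)$ queries are needed.
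\end{proof}

\section{Summary and future work}

Up to polynomial factors and a small shift in precision, the classical query complexity of $\langle\x|f(A)|\y\rangle$ at sufficiently large polynomial sparsity equals the approximate weight of $f$. The logarithm of the weight is, with similar losses, $a_\Lambda$ times the bandwidth of $f\circ\sn$. Three questions remain.

The first is the exponent for single entries. For $\Lambda=1$, Theorems \ref{thm:upper} and \ref{thm:entry} place it between a positive constant and $1$. The instances of Section \ref{sec:lower} use a vector spread over the whole matrix, and attaching such a vector to a single vertex would create a large row sum.

The second is the exponent at constant sparsity. Walks on a graph of bounded degree backtrack often, and an algorithm may exploit this. The disc might then have to be replaced by a smaller domain depending on $s$.

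The third is the normalised trace of $f(A)$. It is an average of diagonal entries, so Theorem \ref{thm:upper} gives an upper bound. Our lower bound does not apply, because it relies on the input vector.

\end{document}
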